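\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Pt}{\mathtt{P}}
\newcommand{\Ut}{\mathtt{U}}
\newcommand{\bp}{\beta_{\mathtt{P}}}
\newcommand{\bu}{\beta_{\mathtt{U}}}
\newcommand{\Cp}{C_{\mathtt{P}}}
\newcommand{\Cu}{C_{\mathtt{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eul}{\gamma_{\mathrm{E}}}

\begin{document}

\title{Limits of Bayesian Persuasion for Containing SIS Epidemics with a Noisily Informed Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far persuasion can reduce a susceptible-infected-susceptible epidemic when the sender, a smartphone application, must infer each infection state from a Gaussian sensor with information rate $D$. We use a mean-field model with myopic agents who protect if they know that they are infected, in the regime where perfect information would eradicate the disease. As $D\to\infty$, the least prevalence at an endemic stationary equilibrium, over all signalling schemes, is asymptotic to a multiple of $q^{D/\gamma}$. Here $\gamma$ is the recovery rate, and the multiple and $q\in(0,1)$ are explicit. Full disclosure is worse by a factor that grows linearly in $D$. We then let applications exchange records at each contact, but not afterwards. If contacts occur at rate $c\to\infty$ and $D=d\log c$, there is an explicit threshold $d^\star$. For $d<d^\star$, the best long-run prevalence over all schemes, including time-varying ones, is $c^{-\kappa(d)+o(1)}$, where $\kappa$ is given by a delay equation. Full disclosure attains this exponent, and it eradicates the disease for $d>d^\star$.
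\end{abstract}

\section{Introduction}

When infections are asymptomatic, individuals must decide whether to adopt protection without knowing whether they carry the disease. Smartphone applications can inform this decision by reporting a personal risk status. The designer of such an application chooses what is reported, and can therefore influence the epidemic without payments or new mandates.

Bayesian persuasion \cite{kg} provides a framework for this choice, and was applied to an epidemic-inspired public goods game in \cite{pathak}. Hota, Satapathi and Maitra \cite{hota} combined it with the susceptible-infected-susceptible (SIS) model. They characterized the stationary Nash equilibrium (SNE) under binary signals that alert every infected agent, and showed that falsely alerting some susceptible agents can improve on full information disclosure (FID). Maitra, Hota and Par\'e \cite{maitra} found the best static scheme of this form when protection is sufficiently costly, and studied dynamic schemes numerically.

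Both \cite{hota} and \cite{maitra} allow a scheme that misses no infection and has an arbitrary false alarm rate. This requires a sender who knows every infection state. The applications that motivate these works must instead infer the state from physiological measurements and contact records. The distinction matters most when containment succeeds: as prevalence falls, more evidence is needed before an alert is believed, and an infected agent keeps transmitting while that evidence accumulates.

Parts of this problem have been examined elsewhere. Noise in the sender's information is known to shrink the set of available schemes \cite{hossain}. Hoffmann and Caramanis \cite{hoffmann} obtain impossibility results, in terms of an information rate, for a planner who cures the nodes of a graph using noisy observations. Olmez et al.\ \cite{olmez} use a filter to show that an agent without symptoms may never suspect infection strongly enough to isolate. Baker et al.\ \cite{baker} propagate infection probabilities between devices and evaluate the resulting interventions by simulation. To our knowledge, no earlier work determines the least prevalence that persuasion can achieve from data of a given quality.

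In this paper, we determine this limit asymptotically for two kinds of application. We keep the epidemic and the rewards of \cite{hota}, allow arbitrary signalling schemes, and consider recovery rates for which a perfectly informed sender would eradicate the disease.

A \emph{stand-alone} application observes only a sensor with information rate $D$. For large $D$, we find the least prevalence at an endemic SNE, including its leading constant. A threshold alert attains it asymptotically, and improves on FID by an unbounded factor. Nevertheless, no scheme, even a time-varying one, improves the exponential rate at which prevalence decays in $D$.

A \emph{networked} application also receives the record of each contact at the moment of the contact. When the contact rate $c$ is large and $D$ is proportional to $\log c$, we find the exact exponent of the least long-run prevalence, and a sharp threshold for eradication. Below the threshold, every scheme fails to eradicate the disease. Above it, FID succeeds.

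\section{Problem Formulation}

\subsection{Epidemic and Rewards}

Each agent in a continuum is susceptible ($X=0$) or infected ($X=1$), and either adopts protection ($a=\Pt$) or remains unprotected ($a=\Ut$). We write $\E$ and $\Pb$ for population averages and proportions. The prevalence is $y=\E[X]$ and the force of infection is $\lambda=\E[\beta_aX]$, where $0<\bp<\bu$. A susceptible agent becomes infected at rate $\alpha_a\lambda$, where $\alpha_\Ut=1$ and $\alpha_\Pt=\alpha\in(0,1)$. An infected agent recovers at rate $\gamma$.

These rates arise from contacts. Each agent meets a new, independently drawn partner at rate $c\ge\bu$. An infected partner with action $a'$ infects a susceptible agent with action $a$ with probability $\alpha_a\beta_{a'}/c$.

Agents are myopic and have the rewards of \cite{hota}. Protection costs $\Cp>0$, an unprotected infected agent pays $\Cu$, and a susceptible agent bears the expected loss $L\alpha_a\lambda$, with $L>0$. Let $\ell:=(1-\alpha)L$. An agent who believes that it is infected with probability $x$ gains
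\begin{equation}\label{eq:gain}
\Delta(x,\lambda):=x(\Cu-\Cp)+(1-x)(\ell\lambda-\Cp)
\end{equation}
by adopting protection.

\subsection{Information Available to the Sender}

The application of each agent observes $\dd Y=\sqrt{2D}\,X\,\dd t+\dd W$, where the Brownian motions $W$ are independent across agents. Thus, $D$ is the Kullback--Leibler divergence per unit time between the two infection states. The \emph{record} of an agent consists of all data received by its application, together with its past signals and actions. The agent has no other source of information about its own state.

The \emph{score} $\pi$ is the probability of infection given the record, so that $y=\E[\pi]$ and $\lambda=\E[\beta_a\pi]$. We call the joint law of $(\pi,a)$ the \emph{population state}. Sensing and recovery move the score according to the Wonham filter \cite{wonham}, whose generator is
\[
\Lc f(x):=Dx^2(1-x)^2f''(x)-\gamma xf'(x).
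\]
A stand-alone application does not observe contacts. Hence, for every $f\in C^2[0,1]$,
\begin{equation}\label{eq:alone}
\frac{\dd}{\dd t}\E[f(\pi)]=\E\big[\Lc f(\pi)+\alpha_a\lambda(1-\pi)f'(\pi)\big].
\end{equation}
Networked applications exchange their entire records when their owners meet, and do not communicate afterwards. The partner's record matters only through its score and action $(\pi',a')$, which form an independent copy of $(\pi,a)$. Adding the probability of transmission to the score gives
\begin{equation}\label{eq:net}
\frac{\dd}{\dd t}\E[f(\pi)]=\E[\Lc f(\pi)]+c\,\E\Big[f\Big(\pi+(1-\pi)\frac{\alpha_a\beta_{a'}\pi'}{c}\Big)-f(\pi)\Big].
\end{equation}
We take these mean-field equations as the model. A \emph{trajectory} is a measurable family of population states with $y(0)>0$ that satisfies the relevant equation in integrated form. For $f(x)=x$, both equations reduce to the SIS dynamics of \cite{hota},
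\begin{equation}\label{eq:sis}
\dot y=\lambda\,\E[\alpha_a(1-\pi)]-\gamma y.
\end{equation}

\subsection{Signalling Schemes and Equilibrium}

A scheme sends each agent a signal from an arbitrary alphabet. The signal may be randomized, and may depend on the agent's record, on time and on aggregate quantities. The agent forms a Bayesian belief and chooses a best response. This belief is a conditional expectation of $\pi$, and \eqref{eq:gain} is affine in $x$. Therefore, every scheme leads to the obedience conditions \cite{bm}
\begin{equation}\label{eq:obey}
\E[\Delta(\pi,\lambda);\,a=\Pt]\ \ge\ 0\ \ge\ \E[\Delta(\pi,\lambda);\,a=\Ut],
\end{equation}
where $\E[Z;A]:=\E[Z\mathbf 1_A]$. These conditions hold whether or not agents remember earlier signals. Conversely, if agents condition only on the current signal, as in \cite{hota}, any state satisfying \eqref{eq:obey} is induced by the binary scheme that recommends the action.

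\begin{definition}
A population state is \emph{obedient} if it satisfies \eqref{eq:obey}. It is an \emph{FID state} if each agent best responds to its score, i.e., $a=\Pt$ when $\Delta(\pi,\lambda)>0$ and $a=\Ut$ when $\Delta(\pi,\lambda)<0$. A trajectory is obedient (respectively, FID) if all of its states are. An \emph{SNE} is an obedient state with $y>0$ at which the right-hand side of \eqref{eq:alone} vanishes for all $f\in C^2[0,1]$.
\end{definition}

\section{Characterization of the Least Prevalence}

We work under the following assumption throughout.

\begin{assumption}\label{as:main}
The costs satisfy $\Cp<\Cu$, and the rates satisfy $\bp<\gamma<\bu$.
\end{assumption}

The first condition is taken from \cite{hota}. The second replaces the condition $\gamma<\alpha\bp$ used there, under which even universal protection leaves the disease endemic. Under Assumption \ref{as:main}, revealing the true states would give $\dot y\le(\bp-\gamma)y$. Any positive lower bound on prevalence is thus due to the sender's limited information. We define
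\[
q:=\frac{\bu-\gamma}{\bu-\bp},\qquad \omega:=\frac{\Cp}{\Cu-\Cp},\qquad \bar p:=\frac{\Cp}{\Cu}.
\]
Here $q\in(0,1)$ is the fraction of infected agents who must protect to stop a rare disease from growing. Under FID, agents protect above the score $p(\lambda)\le\bar p$ whose odds are $[\Cp-\ell\lambda]_+/(\Cu-\Cp)$, and remain unprotected below it.

We first show that no scheme can induce much protection when the disease is rare.

\begin{proposition}\label{prop:budget}
Every obedient state satisfies $\Pb[a=\Pt]\le Ky$, where $K:=(\Cu+\ell\bu)/\Cp$.
\end{proposition}
\begin{IEEEproof}
Since $\lambda\le\bu y$, we have $\Delta(\pi,\lambda)\le\Cu\pi+\ell\bu y-\Cp$. The claim follows from the first inequality in \eqref{eq:obey}.
\end{IEEEproof}

\subsection{Stand-Alone Applications}

Let $\eul=0.577\ldots$ be Euler's constant, and let
\[
y_D:=e^{-\eul}\,\omega\,q^{D/\gamma}.
\]
The following result is proved in Appendix \ref{app:alone}.

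\begin{theorem}\label{thm:alone}
Consider stand-alone applications under Assumption \ref{as:main}, and let $D\to\infty$ with the other parameters fixed.
\begin{enumerate}
\item Every SNE satisfies $y\ge(1-o(1))\,y_D$, uniformly over all schemes.
\item There is a binary scheme, which alerts the agents whose score exceeds a threshold $(1+o(1))\,\omega\gamma/D$, that has an SNE with $y=(1+o(1))\,y_D$.
\item An SNE under FID exists, and every such SNE satisfies $y=(1+o(1))\,e^{\omega}(D/\gamma)\,y_D$.
\end{enumerate}
\end{theorem}

\subsection{Networked Applications}

For $d>0$, let $g$ be the continuous solution of the delay equation
\begin{equation}\label{eq:delay}
d\,g'(v)=\gamma g(v)-\bu g(v-1)\quad(v>0),\qquad g(v)=1\quad(v\le0).
\end{equation}
We define
\begin{equation}\label{eq:kappa}
\kappa(d):=\inf\{v>0:\gamma g(v)\le\bp g(v-1)\},\qquad
d^\star:=\min_{0<s\le\log(\gamma/\bp)}\frac{\bu e^s-\gamma}{s}.
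\end{equation}

\begin{proposition}\label{prop:kappa}
We have $\kappa(d)>0$, and $\kappa(d)$ is finite if and only if $d<d^\star$. If $d\le\gamma/\log(1/q)$, then $\kappa(d)=(d/\gamma)\log(1/q)$. On the maximal interval $[0,\bar v)$ where $g>0$, the ratio $r(v):=g(v-1)/g(v)$ is strictly increasing. When finite, $\kappa(d)$ is the point of this interval at which $r=\gamma/\bp$.
\end{proposition}
\begin{IEEEproof}
On $[0,1]$ we have $\gamma g(v)=\bu-(\bu-\gamma)e^{\gamma v/d}$. This gives $\kappa>0$ and the formula for small $d$, and shows that $r$ increases strictly from $r(0)=1$ on $[0,1]\cap[0,\bar v)$.

Let $\psi:=-g'/g$, which equals $(\bu r-\gamma)/d$ for $v>0$ and $0$ for $v<0$. Then
\begin{equation}\label{eq:ratio}
\log r(v)=\int_{v-1}^v\psi .
\end{equation}
For $v>1$, it follows that $(\log r)'(v)=\bu(r(v)-r(v-1))/d$. The difference $r(v)-r(v-1)$ is positive at $v=1$. It cannot have a first zero, since $r$ would be strictly increasing up to that point. Hence $r$ is strictly increasing. If $\bar v<\infty$, then $r\to\infty$ at $\bar v$. This proves the last two claims.

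If $\kappa=\infty$, then $\bar v=\infty$ and $r$ increases to a limit $e^s$ with $0<s\le\log(\gamma/\bp)$. Taking limits in \eqref{eq:ratio} gives $ds=\bu e^s-\gamma$, so $d\ge d^\star$. Conversely, let $d\ge d^\star$, and let $s$ attain the minimum in \eqref{eq:kappa}. Then $\psi<s$ as long as $r<e^s$, so \eqref{eq:ratio} prevents $r$ from reaching $e^s$. Thus $\kappa=\infty$.
\end{IEEEproof}

Our second main result shows that $\kappa$ is the exact exponent of the least prevalence. Its proof is in Appendix \ref{app:net}.

\begin{theorem}\label{thm:net}
Consider networked applications under Assumption \ref{as:main}. Fix $d>0$ and $\varepsilon>0$, and let $D=d\log c$. The following hold for all $c\ge c_0$, where $c_0$ depends on neither the scheme nor the initial state.
\begin{enumerate}
\item If $d<d^\star$, every obedient trajectory satisfies $\liminf_{t\to\infty}y(t)\ge c^{-\kappa(d)-\varepsilon}$. This bound also holds for stand-alone applications.
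\item If $d<d^\star$, every FID trajectory satisfies $\limsup_{t\to\infty}y(t)\le c^{-\kappa(d)+\varepsilon}$.
\item If $d>d^\star$, then $y(t)\to0$ exponentially fast along every FID trajectory.
\end{enumerate}
Moreover, an FID trajectory exists from every uninformed initial condition $\pi(0)\equiv y(0)\in(0,1)$.
\end{theorem}

\subsection{Discussions}

Theorem \ref{thm:alone} measures the advantage of partial disclosure that was discovered in \cite{hota}. The best scheme divides the stationary prevalence under FID by $(1+o(1))e^\omega D/\gamma$. Varying the scheme over time cannot improve the exponential rate. Indeed, Theorem \ref{thm:net}(1) with $d=\gamma/\log(1/q)$ and $c=q^{-D/\gamma}$ shows that every obedient stand-alone trajectory satisfies
\begin{equation}\label{eq:dynamic}
\liminf_{t\to\infty}y(t)\ge q^{(1+o(1))D/\gamma}.
\end{equation}

The intuition is as follows. A newly infected agent has a score near $y$, and the logarithm of its score grows at rate about $D$. It is still infected when an alert becomes credible with probability about $y^{\gamma/D}$, and this probability must equal $q$. Persuasion shortens the last part of the wait by pooling moderately suspicious agents with those who are almost surely infected.

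With networked applications, let $w=\log(1/\pi)/\log c$ measure the missing evidence. For an infected agent, $w$ falls at speed $d$, and protection begins near $w=0$. An agent whom it infects starts from about $\min(w+1,k)$ when $y=c^{-k}$. Evidence is thus inherited along chains of transmission, and $\kappa(d)$ is the value of $k$ at which these chains are critical. For $d>d^\star$, they are subcritical however rare the disease becomes. By Proposition \ref{prop:kappa}, contact records do not improve the exponent at all when $d\le\gamma/\log(1/q)$.

\begin{remark}
Apart from the boundary case $\gamma=\bp$, Assumption \ref{as:main} covers all recovery rates for which information can decide whether the disease is eradicated. If $\gamma\ge\bu$, it dies out under any behavior. If $\gamma<\bp$, then \eqref{eq:sis} and Proposition \ref{prop:budget} give $\dot y\ge y[\bp(1-(1+K)y)-\gamma]$, so it persists even with a perfectly informed sender.
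\end{remark}

\begin{remark}
Our lower bounds cover every way of disclosing the records, but not every way of collecting them. They do not apply to targeted testing, or to protocols that send updates to past contacts, such as those in \cite{baker}. Theorem \ref{thm:alone}(2) concerns agents who condition only on the current signal, and we make no claim about the stability of that SNE. The case $d=d^\star$ is not settled.
\end{remark}

\section{Numerical Results}

We illustrate the limiting exponents by evaluating \eqref{eq:kappa}. We take $\bp=0.5$ and $\bu=0.65$ as in \cite{hota}, with $\gamma=0.6$. Then $q=1/3$, $\gamma/\log(1/q)\approx0.546$ and $d^\star=0.18/\log1.2\approx0.987$. With $R:=\bu/\gamma$ and $b:=\gamma/d$, integrating \eqref{eq:delay} over a second unit interval gives
\[
g(1+v)=R^2-(R-1)e^{bv}\big(R+e^b-bRv\big),\qquad v\in[0,1],
\]
which yields the following values.
\begin{center}
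\begin{tabular}{|l|c|c|c|c|c|}
\hline
$d$ & 0.50 & 0.65 & 0.75 & 0.80 & 1.00\\ \hline
Stand-alone exponent $(d/\gamma)\log(1/q)$ & 0.92 & 1.19 & 1.37 & 1.46 & 1.83\\ \hline
Networked exponent $\kappa(d)$ & 0.92 & 1.30 & 1.68 & 1.95 & $\infty$\\ \hline
\end{tabular}
\end{center}
At $d=0.5$, contact records leave the exponent unchanged. With twice the information rate, they allow eradication.

\section{Conclusion and Future Work}

We determined the asymptotic limits of persuasion in the SIS protection game when the sender must infer infection states, under Assumption \ref{as:main} and for two mean-field information structures. With stand-alone applications, optimal persuasion improves the stationary prevalence under FID by a factor proportional to the information rate. In both structures, however, the exponent of the least prevalence is set by the data and is already attained by FID.

A natural next question is how much updates to past contacts lower the eradication threshold. It would also be useful to determine whether persuasion lowers the critical information rate by a term of smaller order than $\log c$, and to extend the analysis to heterogeneous contact rates.

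\appendices

\section{Proof of Theorem \ref{thm:alone}}\label{app:alone}

Let $\theta:=\gamma/D$, which we take sufficiently small. We write $z=z(x):=x/(1-x)$ for the odds of a score $x$. For fixed $\tau>0$, let $x_\tau$ be the score with odds $\tau\theta$. Constants $C$ and error terms depend only on the fixed parameters and on $\tau$. We define
\[
Q(x):=\E[\pi;\,\pi>x],\quad \bar Q(x):=\E[1-\pi;\,\pi>x],\quad
y_\Pt:=\E[\pi;\,a=\Pt],\quad \bar y_\Pt:=\E[1-\pi;\,a=\Pt].
\]
We first study stationary states that need not be obedient. Step 3 below is an equilibrium counterpart of Shiryaev's computation of detection delay \cite{shiryaev}, in which Euler's constant also appears.

\medskip\noindent\textbf{Step 1: The stationary density.}
Suppose that the right-hand side of \eqref{eq:alone} vanishes for all $f$, and for now treat $\lambda>0$ as a free parameter. Let
\[
\sigma(x):=Dx^2(1-x)^2,\qquad b(x):=\E[\alpha_a\mid\pi=x]\,\lambda(1-x)-\gamma x,\qquad J(x):=\E[b(\pi);\,\pi\le x].
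\]
The choice $f(x)=x$ gives $J(1)=0$, i.e.,
\begin{equation}\label{eq:balance}
\gamma y=\lambda\,\E[\alpha_a(1-\pi)].
\end{equation}
Writing $f'(\pi)=f'(1)-\int_\pi^1f''$ then gives $\E[\sigma(\pi)f''(\pi)]=\int_0^1Jf''$. Hence $\pi$ has the density $m=J/\sigma$ on $(0,1)$. An atom at $0$ or $1$ would keep $J$ bounded away from zero near that endpoint, which contradicts the integrability of $m$. So there are no atoms, $J(0)=0$, and $J'=bm$.

From $J(x)=-\E[b(\pi);\pi>x]$ we obtain
\begin{equation}\label{eq:JQ}
0\le\gamma Q(x)-J(x)\le\lambda\Pb[\pi>x]\le\lambda Q(x)/x.
\end{equation}
The function $H(x):=(ze^z)^\theta$ satisfies $\sigma H'=\gamma xH$. Integrating $(JH)'$ therefore gives
\begin{equation}\label{eq:JH}
J(x)=\lambda\,\E\big[\alpha_a(1-\pi)H(\pi)/H(x);\,\pi\le x\big].
\end{equation}
A stationary state must in addition satisfy
\begin{equation}\label{eq:consistent}
\lambda=\E[\beta_a\pi]=\bu y-(\bu-\bp)y_\Pt.
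\end{equation}
Together with \eqref{eq:balance}, this implies $\gamma y\le\lambda\le\bu y$ and $y_\Pt\le qy$.

\medskip\noindent\textbf{Step 2: Threshold states.}
Let the agents protect exactly when $\pi>x$, where either $x=x_\tau$ or $x=p(\lambda)$. We show that a stationary state exists, and that every such state with $y>0$ satisfies
\begin{equation}\label{eq:small}
y\le\theta^6,\qquad \Pb[a=\Pt]\le y/\theta^2 .
\end{equation}

For each $\lambda\in(0,\bu]$, a positive solution of $\sigma J'=bJ$ vanishes faster than any power at both endpoints. Normalizing $J/\sigma$ gives a law as in Step 1, which depends continuously on $\lambda$ by dominated convergence. At $\lambda=\bu$ we have $\E[\beta_a\pi]\le\lambda$. As $\lambda\to0$, the threshold stays bounded away from zero, and \eqref{eq:balance} shows that $\pi\to0$ in probability and $y/\lambda\to1/\gamma$. Moreover, \eqref{eq:JQ} and \eqref{eq:JH} give
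\[
\gamma Q(x)/\lambda\le\E\big[\min\{1,H(\pi)/H(x)\}\big]\to0 .
\]
Thus $\E[\beta_a\pi]/\lambda\to\bu/\gamma>1$. By the intermediate value theorem, \eqref{eq:consistent} holds for some $\lambda>0$.

Now take any such stationary state. Since $y_\Pt\le qy$, the threshold is positive, so $0<x\le\bar p$. The definition of $J$, identity \eqref{eq:JH} and the inequality $1-e^{-v}\le v$ give
\[
\gamma(1-q)y\le\gamma(y-y_\Pt)
=\lambda\,\E\Big[(1-\pi)\Big(1-\frac{H(\pi)}{H(x)}\Big);\,\pi\le x\Big]
\le\bu y\,\theta\big(C+\E[\log(1/\pi)]\big).
\]
Using $f=\log(\cdot+\zeta)$ in \eqref{eq:alone} and letting $\zeta\downarrow0$ gives $\alpha\lambda\,\E[(1-\pi)/\pi]\le D+\gamma$. Hence $\E[1/\pi]\le C/(\theta y)$. Jensen's inequality now yields
\[
y\le C\theta^{-1}\exp\big(-\gamma(1-q)/(\bu\theta)\big)\le\theta^6 .
\]
The second bound in \eqref{eq:small} follows from Markov's inequality when $x=x_\tau$, and from Proposition \ref{prop:budget} when $x=p(\lambda)$.

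\medskip\noindent\textbf{Step 3: The tail of the scores.}
Consider any stationary state with $y>0$ that satisfies \eqref{eq:small}, with an arbitrary assignment of actions. Since $1-\E[\alpha_a(1-\pi)]\le y+\Pb[a=\Pt]$, equations \eqref{eq:balance} and \eqref{eq:consistent} give
\begin{equation}\label{eq:coverage}
\lambda=\gamma y\,(1+O(\theta^4)),\qquad y_\Pt=qy\,(1+O(\theta^4)).
\end{equation}
Let $\nu:=\lambda/D$, so that $y^{7/6}\le\theta y\le\nu\le C\theta^7$. Define
\[
T(x):=z^{\theta-\nu}e^{\theta z+\nu/z},\qquad u(x):=T(x)\int_0^x\frac{\dd v}{\sigma(v)T(v)} .
\]
Then $\sigma T'=(\gamma x-\lambda(1-x))T$, and so $\sigma u'=(\gamma x-\lambda(1-x))u+1$. The substitution $s=\nu/z(v)$ gives
\begin{equation}\label{eq:u}
\lambda u(x)=(z/\nu)^{\theta-\nu}e^{\theta z+\nu/z}\int_{\nu/z}^\infty(1+\nu/s)^2\,s^{\theta-\nu}e^{-s-\theta\nu/s}\,\dd s .
\end{equation}
For $x\le\bar p$, we have $\nu/s\le z\le\omega$ in this integral. Shifting $s$ by $\nu/z$ shows that
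\[
\lambda u(x)\le C\int_0^\infty(1+s\omega/\nu)^{\theta}e^{-s}\,\dd s\le C\nu^{-\theta}.
\]
In particular, $Ju$ vanishes at $0$. Integrating $(Ju)'=m(bu+\sigma u')$ gives, for $\theta^2\le x\le\bar p$,
\[
J(x)u(x)=\Pb[\pi\le x]-(1-\alpha)\E[(1-\pi)\lambda u(\pi);\,a=\Pt,\,\pi\le x]=1+O(\theta^2).
\]
Here we used $\Pb[\pi>x]\le\theta^4$ and $\nu^{-\theta}\Pb[a=\Pt]\le\theta^{-2}y^{1-7\theta/6}\le\theta^{4-7\theta}$.

For the same $x$, the integral in \eqref{eq:u} equals
\[
\Gamma(1+\theta-\nu)+O\big(\nu/z+\nu\log(1/\nu)\big)=e^{-\eul\theta}(1+O(\theta^2)).
\]
Also, $(z/\nu)^{-\nu}e^{\nu/z}=1+O(\theta^2)$. Combining these estimates with \eqref{eq:JQ} and \eqref{eq:coverage}, we obtain
\begin{equation}\label{eq:tail}
\frac{Q(x)}{y}=\frac{J(x)}{\gamma y}(1+O(\theta^2))=\Big(\frac{e^{\eul}\theta y}{ze^z}\Big)^{\theta}(1+O(\theta^2)),
\end{equation}
uniformly for $\theta^2\le x\le\bar p$. Solving for the factor $y$ on the right gives
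\begin{equation}\label{eq:invert}
y=e^{-\eul}\,\frac{ze^z}{\theta}\Big(\frac{Q(x)}{y}\Big)^{1/\theta}(1+O(\theta)).
\end{equation}

It remains to count false alarms, using $\bar Q(x_\tau)=\int_{x_\tau}^1J(v)/(Dv^2(1-v))\,\dd v$. By \eqref{eq:tail}, $J=\gamma Q(x_\tau)(1+o(1))$ uniformly on $[x_\tau,\bar p]$. This interval therefore contributes $(1+o(1))Q(x_\tau)/\tau$. On $(\bar p,1)$ we have $J\le\gamma Q(x_\tau)$, so
\[
\E[(1-\pi)^2;\pi>\bar p]\le\theta Q(x_\tau)/\bar p,\qquad \Pb[\pi>\bar p]\le Q(x_\tau)/\bar p .
\]
By the Cauchy--Schwarz inequality, this interval contributes $O(\sqrt\theta)Q(x_\tau)$. Hence
\begin{equation}\label{eq:false}
\bar Q(x_\tau)=(1+o(1))\,Q(x_\tau)/\tau .
\end{equation}

We can now prove the three statements.

\medskip\noindent\textbf{Case 1: Arbitrary schemes.}
Since $y_D$ is exponentially small in $1/\theta$, we may assume $y\le\theta^6$. Then \eqref{eq:small} holds by Proposition \ref{prop:budget}. Obedience gives $(\Cp-\ell\lambda)\bar y_\Pt\le(\Cu-\Cp)y_\Pt$, so $\omega\bar y_\Pt\le(1+o(1))y_\Pt$. The quantity $\pi-\theta\omega(1-\pi)$ is positive exactly when $\pi>x_\omega$. Together with \eqref{eq:false}, this gives
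\[
y_\Pt(1-\theta-o(\theta))\le y_\Pt-\theta\omega\bar y_\Pt
\le Q(x_\omega)-\theta\omega\bar Q(x_\omega)=Q(x_\omega)(1-\theta+o(\theta)).
\]
By \eqref{eq:coverage}, $Q(x_\omega)/y\ge q(1-o(\theta))$. Applying \eqref{eq:invert} with $z=\theta\omega$ yields $y\ge(1-o(1))y_D$.

\medskip\noindent\textbf{Case 2: Threshold alerts.}
Fix $\tau>\omega$, and take a stationary state from Step 2 with threshold $x_\tau$. By \eqref{eq:false}, $\omega\bar y_\Pt\le y_\Pt$ for large $D$, which implies the first inequality in \eqref{eq:obey}. The second holds because $\Delta(\pi,\lambda)\le\Cu x_\tau+\ell\lambda-\Cp<0$ for $\pi\le x_\tau$. So the state is an SNE. Since $Q(x_\tau)=y_\Pt$, equations \eqref{eq:coverage} and \eqref{eq:invert} give $y=(1+o(1))(\tau/\omega)y_D$. Now let $\tau\downarrow\omega$ sufficiently slowly as $D\to\infty$.

\medskip\noindent\textbf{Case 3: FID.}
Step 2 gives existence, and shows that every such SNE satisfies \eqref{eq:small}. The threshold $p(\lambda)$ therefore has odds $\omega-o(1)$, and $Q(p(\lambda))=y_\Pt$. Equations \eqref{eq:coverage} and \eqref{eq:invert} give $y=(1+o(1))e^\omega y_D/\theta$. \hfill$\blacksquare$

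\section{Proof of Theorem \ref{thm:net}}\label{app:net}

We weight each infection by a function of its missing evidence. The exponential weight used for $d>d^\star$ is the one familiar from branching random walks \cite{biggins}. For a function $h$ on $[0,\infty)$, let
\[
\Ac h(w):=\bu h(w+1)-\gamma h(w)-d\,h'(w),\qquad \Bc h:=\bp h(1)-\gamma h(0).
\]
A \emph{profile} is a positive, nondecreasing, eventually constant $C^2$ function $h$. It satisfies $h'\le Bh$ and $|h''|\le Bh$ for some constant $B$.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] If $d<d^\star$ and $k>\kappa(d)$, there are $\eta,\delta>0$ and a profile, constant on $[0,\delta]$ and on $[k,\infty)$, with $\Ac h\ge\eta$ everywhere and $\Bc h\ge\eta$.
\item[(b)] If $d<d^\star$ and $0<k<\kappa(d)$, there are $\eta,\delta,B>0$ and a profile with $h''\le Bh'$ such that
\begin{equation}\label{eq:super}
\Bc h\le-\eta,\qquad \bu h(w+1)-d(1-\bar p)^2h'(w)\le-\eta\ \text{ on }[0,\delta],\qquad \Ac h\le-\eta h\ \text{ on }[0,k].
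\end{equation}
\item[(c)] If $d>d^\star$, the conclusion of (b) holds for every $k\ge2$, with $\eta$, $\delta$, $B$ and $h(0)$ independent of $k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In each part we choose a Lipschitz function $h_0$ and set $h_1(w):=\int h_0(w+v)\rho(v)\,\dd v$, where $\rho$ is a smooth probability density supported in $[0,\delta]$ and $\delta<1/2$. Then $\Ac h_1(w)$ is an average of $\Ac h_0$ over $[w,w+\delta]$, and $\Bc h_1=\Bc h_0+O(\delta)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$.

(a) By Proposition \ref{prop:kappa}, we can choose $k_1\in(\kappa,k)$ with $k_1<\bar v$, and then $r(k_1)>\gamma/\bp$. Let $h_0(w):=g(k_1-w)+\zeta$, with $\zeta>0$ so small that $\Bc h_0>0$. This function is nondecreasing, and \eqref{eq:delay} gives $\Ac h_0\ge\zeta(\bu-\gamma)$ for $w\ne k_1$. Set $h(w):=h_1(w)+\int_w^\infty\chi h_1'$. Then $h'=(1-\chi)h_1'$ lies between $0$ and $h_1'$, and $h=h_1+O(\delta)$. Both strict inequalities therefore survive, with a uniform margin, for small $\delta$.

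(b) Choose $k_1\in(k,\kappa)$, so that $r(k_1)<\gamma/\bp$. Let $h_0(w):=g(k_1-w)-\zeta$, with $\zeta>0$ so small that $h_0>0$ and $\Bc h_0<0$. On $[0,k_1)$ we have $\Ac h_0=-\zeta(\bu-\gamma)$, which is at most a negative constant times $h_0$. The derivative $h_0'$ is Lipschitz and bounded away from zero on $[0,k_1)$, and vanishes beyond $k_1$. Hence $e^{-Bw}h_0'(w)$ is nonincreasing for large $B$. Averaging preserves this property, so $h_1''\le Bh_1'$.

Let $M:=(\bu h_0(3)+1)/(d(1-\bar p)^2)$, and set $h(w):=h_1(w)-M\int_w^\infty\chi$. Then
\[
h'=h_1'+M\chi,\qquad h''\le h_1''\le Bh',\qquad 0\le h_1-h\le2M\delta .
\]
The choice of $M$ gives the second inequality in \eqref{eq:super} for every $\eta\le1$. Furthermore, $\Ac h\le\Ac h_1+2\gamma M\delta$ and $\Bc h\le\Bc h_1+2\gamma M\delta$. For sufficiently small $\delta<k_1-k$ and $\eta$, the function $h$ is positive and the other two inequalities hold. Finally, enlarge $B$ so that $h'\le Bh$ and $|h''|\le Bh$.

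(c) By continuity, there is $s\in(0,\log(\gamma/\bp))$ with $\bu e^s-\gamma<ds$. Let $h_0(w):=e^{s\min(w,k+1)}$. Then $\Bc h_0=\bp e^s-\gamma<0$ and $\Ac h_0\le(\bu e^s-\gamma-ds)h_0$ on $[0,k+1)$. Also, $e^{-sw}h_0'(w)$ is nonincreasing. So the construction in (b) applies. Its constants do not depend on $k$, because $h_0=e^{sw}$ on $[0,3]$, $h_1'\le sh_1$ and $|h_1''|\le se^{s\delta}\|\rho'\|_1h_1$.
\end{IEEEproof}

Let $\Lambda:=\log c$. Given a profile, define
\[
w(x):=\frac{\log(1/x)}{\Lambda},\qquad f(x):=x\,h(w(x)),\qquad V:=\E[f(\pi)],
\]
with $f(0)=0$. The function $f$ is linear near $0$, so $f\in C^2[0,1]$. Its derivatives are
\begin{equation}\label{eq:deriv}
f'=h-\frac{h'}{\Lambda},\qquad f''=\frac{1}{\Lambda x}\Big(\frac{h''}{\Lambda}-h'\Big).
\end{equation}
Since $D=d\Lambda$ and $w(\beta_ax/c)=w(x)+1-(\log\beta_a)/\Lambda$, we obtain
\begin{equation}\label{eq:G}
G_a(x):=\Lc f(x)+cf(\beta_ax/c)
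=x\Big[\beta_ah(w+1)-\gamma h(w)-d(1-x)^2h'(w)+O\Big(\frac{h(w)}{\Lambda}\Big)\Big].
\end{equation}
The implied constant depends on the profile only through $B$.

Let $\xi:=\beta_{a'}\pi'/c$ and $\tilde\xi:=\alpha_a(1-\pi)\xi$. Since $(\pi',a')$ is a copy of $(\pi,a)$, equation \eqref{eq:net} becomes, for almost every $t$,
\begin{equation}\label{eq:V}
\dot V=\E[G_a(\pi)]-\mathcal R,\qquad \mathcal R:=c\,\E\big[f(\pi)+f(\xi)-f(\pi+\tilde\xi)\big].
\end{equation}
Below, $c$ is sufficiently large, and $C$ and $\eta_1$ denote positive constants that depend on neither $c$ nor the trajectory.

\medskip\noindent\textbf{Case 1: The lower bound.}
Take the profile of Lemma \ref{lem:profile}(a) with $k=\kappa+\varepsilon/2$. We apply \eqref{eq:G} to three groups of agents.
\begin{itemize}
\item If $a=\Ut$, then $G_a(x)\ge x(\Ac h(w)-C/\Lambda)\ge\eta x/2$.
\item If $a=\Pt$ and $x\ge1/\Lambda$, then $w\le\delta$, so $G_a(x)\ge x(\Bc h-C/\Lambda)\ge\eta x/2$.
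\item If $a=\Pt$ and $x<1/\Lambda$, then $G_a(x)\ge\eta x/2-C/\Lambda$.
\end{itemize}
By Proposition \ref{prop:budget}, the last group has mass at most $Ky$. Hence $\E[G_a(\pi)]\ge\eta y/4$.

By \eqref{eq:deriv}, $\|f'\|_\infty\le C$ and $\|f''\|_\infty\le Cc^k$, since $f''$ vanishes for $x<c^{-k}$. Moreover,
\[
|f(\pi)+f(\tilde\xi)-f(\pi+\tilde\xi)|\le\|f''\|_\infty\pi\xi,\qquad
|f(\xi)-f(\tilde\xi)|\le\|f'\|_\infty(\pi+\mathbf 1_{a=\Pt})\,\xi .
\]
The variable $\xi$ is independent of $(\pi,a)$, and $c\,\E[\xi]=\lambda\le\bu y$. Using Proposition \ref{prop:budget} again, we get $|\mathcal R|\le Cc^ky^2$. Therefore
\begin{equation}\label{eq:logistic}
\dot V\ge\eta y/4-Cc^ky^2 .
\end{equation}
Since $h(0)y\le V\le h(k)y$, this implies $\dot V\ge V(\eta_1-Cc^kV)$, with $V(0)>0$. Comparison with the logistic equation gives $\liminf_{t\to\infty}y(t)\ge c^{-k}/C\ge c^{-\kappa-\varepsilon}$.

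For stand-alone applications, the same bounds on $f$ give
\[
\lambda\,\E[\alpha_a(1-\pi)f'(\pi)]\ge\lambda f'(0)-Cc^ky^2 .
\]
In addition, $\lambda f'(0)=h(k)\E[\beta_a\pi]\ge c\,\E[f(\beta_a\pi/c)]$, because $h\le h(k)$. Thus \eqref{eq:alone} also implies \eqref{eq:logistic}.

\medskip\noindent\textbf{Case 2: FID below the threshold.}
We may assume $\varepsilon<\kappa$. Take the profile of Lemma \ref{lem:profile}(b) with $k=\kappa-\varepsilon/2$. For $\Lambda>B$, \eqref{eq:deriv} shows that $f$ is nondecreasing and concave. Since $f(0)=0$, it is also subadditive, so $\mathcal R\ge0$.

For scores $x\ge c^{-k}$, we apply the three inequalities of \eqref{eq:super} in turn.
\begin{itemize}
\item If $x>\bar p$, the agent protects and $w=O(1/\Lambda)$, so $G_a(x)\le x(\Bc h+C/\Lambda)\le x(-\eta+C/\Lambda)$.
\item If $1/\Lambda\le x\le\bar p$, then $w\le\delta$, so $G_a(x)\le x(-\eta+C/\Lambda)$ for either action.
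\item If $x<1/\Lambda$, then $(1-x)^2\ge1-2/\Lambda$, so $G_a(x)\le(-\eta+C/\Lambda)f(x)$ for either action.
\end{itemize}
In the first two groups, $f(x)\le h(0)e^{B\delta}x$. Hence $G_a(x)\le-\eta_1f(x)$ in all three. For $x<c^{-k}$, \eqref{eq:G} gives $G_a(x)+\eta_1f(x)\le Cf(x)\le Cf(c^{-k})$. It follows from \eqref{eq:V} that
\[
\dot V\le-\eta_1V+Cf(c^{-k}).
\]
We have $V(0)\le f(1)=h(0)$, $V\ge h(0)y$ and $f(c^{-k})\le h(0)e^{Bk}c^{-k}$. Therefore
\begin{equation}\label{eq:upper}
y(t)\le e^{-\eta_1t}+Ce^{Bk}c^{-k},
\end{equation}
and the last term is at most $c^{-\kappa+\varepsilon}$ for large $c$.

\medskip\noindent\textbf{Case 3: FID above the threshold.}
With the profiles of Lemma \ref{lem:profile}(c), the argument of Case 2 gives \eqref{eq:upper} for every $k\ge2$. Neither the constants nor the required size of $c$ depend on $k$. Fixing a large $c>e^B$ and letting $k\to\infty$ gives $y(t)\le e^{-\eta_1t}$.

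\medskip\noindent\textbf{Existence of an FID trajectory.}
We first show that a law of scores with no atom at $0$ determines a unique FID state. Let the fraction $\phi$ of agents with the highest scores protect. The resulting force of infection $\lambda(\phi)$ is continuous and strictly decreasing. With $p_\phi:=p(\lambda(\phi))$, the FID condition is
\[
\Pb[\pi>p_\phi]\le\phi\le\Pb[\pi\ge p_\phi].
\]
A solution exists by Kakutani's theorem. Suppose that $\phi_1<\phi_2$ are both solutions. If $p_{\phi_1}<p_{\phi_2}$, the condition gives $\phi_2\le\phi_1$. Otherwise, both thresholds are $0$, since $p$ is strictly decreasing where it is positive, and then $\phi_1=1$. Both alternatives are impossible. The FID condition is closed under weak limits, so uniqueness and compactness make the FID state a continuous function of such laws.

For an integer $n>c$, start from $\pi\equiv y(0)$ and let the scores diffuse with generator $\Lc$. At each time $j/n$, assign the FID actions and give each agent a contact with probability $c/n$. For $f\in C^2[0,1]$, the average $\E[f(\pi)]$ changes by $O(|t-t'|+1/n)$ between times $t$ and $t'$. By the Arzel\`a--Ascoli argument, the laws of the scores converge weakly along a subsequence, locally uniformly in time.

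Contacts only raise scores, and $\Lc[-\log(\cdot+\zeta)]\le D+\gamma$. Thus, for all $\zeta>0$,
\[
\E[-\log(\pi(t)+\zeta)]\le-\log y(0)+(D+\gamma)t,
\]
both for the approximations and for their limit. None of these laws therefore has an atom at $0$, and the corresponding FID states converge as well. The contributions of the contacts are Riemann sums for the last term of \eqref{eq:net}. By bounded convergence, the limit satisfies \eqref{eq:net}. \hfill$\blacksquare$

\end{document}
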